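# The Number of Multipliers Needed for the Graphical Derivative of a Normal Cone Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma\subset\mathbb R^n$ be given by $m$ twice continuously differentiable inequalities that are metrically subregular at the reference point. Chieu and Hien expressed the graphical derivative of $N_\Gamma$ through Lagrange multipliers that vary with the direction. Under the constant rank constraint qualification, one multiplier serves all directions. We study how many are needed in general, with convex combinations allowed. Let $d\ge1$ be the rank of the gradients that carry multipliers, and suppose that this rank grows by at most $\rho\le n-d$ near the point. For fixed $n,d,\rho$, the worst-case number has the order $m^d$ of the trivial bound if and only if $d\le2(\rho-1)$. Otherwise it is $O(m^{d-\varepsilon})$ for some $\varepsilon>0$. Two multipliers suffice for $\rho\le1$, whereas the exact order for $\rho=2$ is $m^{\lfloor d/2\rfloor+1}$. The lower bounds use convex quadratic constraints with a Slater point. The same counts govern the isolated calmness test when the multipliers must serve all objectives. We also construct programs with a fixed objective whose second-order necessary condition requires exponentially many multipliers.

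**Key Words.** Graphical Derivative, Normal Cone Mapping, Directional Multiplier, Constant Rank, Parametric Linear Programming, Isolated Calmness

## 1 Introduction

The graphical derivative linearizes a set-valued mapping by replacing its graph with a tangent cone. For the normal cone mapping $N_\Gamma$ of a constraint set, it records the curvature of $\Gamma$ and decides whether generalized equations over $\Gamma$ have isolatedly calm solutions [9, 21].

Consider $\Gamma=\{x\mid q(x)\in\Theta\}$ with $q$ of class $C^2$ and $\Theta$ polyhedral. Henrion, Kruger and Outrata [15] showed that, under the Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ), $DN_\Gamma$ can be written with a single Lagrange multiplier. Gfrerer and Outrata [13] and Gfrerer and Mordukhovich [11] worked under weaker assumptions. There the multiplier solves a linear program that depends on the direction, and the extreme points of the multiplier set come into play. Chieu and Hien [8, Theorem 3.2] proved the resulting formula under metric subregularity alone, and they recovered a one-multiplier version under CRCQ [8, Corollary 4.4]. The formula has since been extended to nonpolyhedral sets $\Theta$ [12, 19].

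A related question has been studied for optimality conditions. A single multiplier need not verify the second-order necessary condition under MFCQ [3]. One does so on the critical subspace if the rank of the active gradients grows by at most one near the point. This was conjectured in [2], partly proved in [4] and settled in [17].

We ask how far the one-multiplier formula of [8] can be extended when CRCQ fails. Let $\mu$ be the least number of multipliers whose convex hull can replace the whole multiplier set in the formula for $DN_\Gamma$. Let $m$ be the number of active inequalities, $d$ the rank of the gradients that carry multipliers, and $\rho$ the amount by which that rank grows near the point. Counting extreme multipliers gives $\mu\le\binom md$, and we know of no better general estimate in the literature. For fixed $n$, $d\ge1$ and $\rho\le n-d$, Theorem 3.8 gives the following worst cases as $m\to\infty$.

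| Bound on the rank jump | Worst-case value of $\mu$ |
|---|---|
| $\rho=0$ | $1$ |
| $\rho=1$ | at most $2$ |
| $\rho=2$ | of exact order $m^{\lfloor d/2\rfloor+1}$ |
| $2\le\rho<d/2+1$ | between $c\,m^{\lfloor d/2\rfloor+\rho-1}$ and $C\,m^{d-\varepsilon}$ |
| $\rho\ge d/2+1$ | of exact order $m^d$ |

The first two rows are close to the results just mentioned. The main result is the exact threshold $d=2(\rho-1)$ between the last two rows. In terms of $n$ alone we obtain a lower bound of order $m^{\lfloor2(n-1)/3\rfloor}$, which is optimal for $3\le n\le7$.

Behind these statements is a linear program with $d$ variables, a fixed matrix, and a right-hand side depending nonlinearly on $p=\rho-1$ parameters. Lower bounds for affine dependence are classical [1, 20]. In that case the upper bound theorem [18] allows only $O(m^{\lfloor(d+p)/2\rfloor})$ nondegenerate optimal bases. Affine constructions therefore cannot reach the order $m^d$ unless $d\le p$, and their exponent never exceeds $\lfloor(n-1)/2\rfloor$. In the other direction, treating quadratic monomials as new parameters improves on $m^d$ only for $d>p(p+3)/2$. The general bound $O(m^{d+p-1+\varepsilon})$ for envelopes [22] does not improve on it for any $p\ge1$. We show that the order $m^d$ is attained for $d\le2p$ with quadratic dependence. We also show that it is not attained for $d>2p$ with any semialgebraic dependence of bounded complexity.

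Section 2 collects the facts we use. Section 3 proves the bounds on $\mu$. Section 4 applies them to isolated calmness and treats a single fixed program. Section 5 states what remains open.

## 2 Preliminaries

We write $T_\Omega(x)$ for the contingent cone and $N_\Omega(x)$ for the limiting normal cone to a set $\Omega$; see [21].

**Definition 2.1.** ([9]). Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$ and $\bar y\in\Phi(\bar x)$.

(i) The *graphical derivative* $D\Phi(\bar x|\bar y)$ is the mapping with graph $T_{\operatorname{gph}\Phi}(\bar x,\bar y)$.

(ii) $\Phi$ is *isolatedly calm* at $\bar x$ for $\bar y$ if, for some $\kappa>0$, all $(x,y)\in\operatorname{gph}\Phi$ near $(\bar x,\bar y)$ satisfy $\|y-\bar y\|\le\kappa\|x-\bar x\|$.

Throughout the paper,
$$\Gamma=\{x\in\mathbb R^n\mid q_i(x)\le0,\ i=1,\dots,m\},\qquad q\in C^2,\quad q(\bar x)=0,\quad \bar x^*\in N_\Gamma(\bar x).$$
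We always assume the *metric subregularity constraint qualification* (MSCQ): for some $\kappa>0$,
$$\operatorname{dist}(x,\Gamma)\le\kappa\operatorname{dist}(q(x),\mathbb R^m_-)\quad\text{for all $x$ near }\bar x.$$
It is implied by MFCQ.

A system with a general polyhedron $\Theta$ takes this form when $q$ is composed with the active inequalities of $\Theta$. This preserves MSCQ by Hoffman's lemma, and it preserves the set of matrices $H_\lambda$ defined next. Put
$$\overline\Lambda:=\{\lambda\in\mathbb R^m_+\mid\nabla q(\bar x)^T\lambda=\bar x^*\},\qquad \overline K:=T_\Gamma(\bar x)\cap\{\bar x^*\}^\perp,\qquad H_\lambda:=\nabla^2(\lambda^Tq)(\bar x).$$
For $v\in\overline K$, let $\overline\Lambda(v)$ be the set of maximizers of $\lambda\mapsto\langle v,H_\lambda v\rangle$ over $\overline\Lambda$. For a $C^2$ function $g$, the stationary point mapping is
$$S_g(w):=\{x\mid w\in\nabla g(x)+N_\Gamma(x)\}.$$

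**Theorem 2.2.** ([8, Lemma 2.5, Theorem 3.2, Corollary 4.9]). *The set $\overline\Lambda$ is nonempty, and*
$$DN_\Gamma(\bar x|\bar x^*)(v)=\{H_\lambda v\mid\lambda\in\overline\Lambda(v)\}+N_{\overline K}(v)\quad\text{for }v\in\overline K.\tag{2.1}$$
*The left-hand side is empty for $v\notin\overline K$. If $g\in C^2$ and $\nabla g(\bar x)=-\bar x^*$, then $S_g$ is isolatedly calm at $0$ for $\bar x$ if and only if*
$$\big[\,v\in\overline K,\ \ \lambda\in\overline\Lambda(v),\ \ 0\in(\nabla^2g(\bar x)+H_\lambda)v+N_{\overline K}(v)\,\big]\ \Longrightarrow\ v=0.\tag{2.2}$$

Every vector in $N_{\overline K}(v)$ is orthogonal to $v$. Hence (2.2) follows from the second-order sufficient condition
$$\sup_{\lambda\in\overline\Lambda}\langle v,(\nabla^2g(\bar x)+H_\lambda)v\rangle>0\quad\text{for all }v\in\overline K\setminus\{0\}.\tag{2.3}$$

The *active set* of a feasible point of an inequality system is the set of all inequalities that hold there with equality. We need three classical facts.

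**Lemma 2.3.**

(i) (Upper bound theorem [18].) *A polyhedron defined by $m\ge1$ inequalities in $\mathbb R^D$ has at most $C_Dm^{\lfloor D/2\rfloor}$ faces. In particular, its points have at most that many different active sets.*

(ii) (Erdős [10].) *Given $d,s\ge1$, there are $C,\varepsilon>0$ with the following property. If a family of $d$-element subsets of $\{1,\dots,m\}$ has more than $Cm^{d-\varepsilon}$ members, then there are disjoint $s$-element sets $I_1,\dots,I_d$ such that every set with one element from each $I_l$ belongs to the family.*

(iii) (Product Ramsey theorem [14].) *Given integers $n_1,\dots,n_d\ge0$ and $s'\ge1$, there is $s$ with the following property. Suppose that the tuples $(A_1,\dots,A_d)$, where $A_l\subset\{1,\dots,s\}$ and $|A_l|=n_l$, are colored with two colors. Then there are $s'$-element sets $I_1,\dots,I_d$ such that all tuples with $A_l\subset I_l$ for every $l$ have the same color.*

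We also use quantifier elimination, cylindrical decomposition and the dimension theory of semialgebraic sets [6, Chapter 2].

## 3 Multipliers in the Graphical Derivative of the Normal Cone Mapping

For a finite nonempty set $\Lambda_0\subset\overline\Lambda$ and $v\in\overline K$, let $\Lambda_0(v)$ be the set of maximizers of $\langle v,H_\lambda v\rangle$ over $\lambda\in\operatorname{conv}\Lambda_0$.

**Definition 3.1.** The set $\Lambda_0$ is *sufficient* if (2.1) holds with $\Lambda_0(v)$ in place of $\overline\Lambda(v)$. We denote by $\mu$ the least cardinality of a sufficient set.

Let $I^+$ be the union of the supports of the vectors in $\overline\Lambda$. The *rank* and the *rank jump* of the system at $(\bar x,\bar x^*)$ are, respectively,
$$d:=\operatorname{rank}\{\nabla q_i(\bar x)\}_{i\in I^+}\qquad\text{and}\qquad\limsup_{x\to\bar x}\ \operatorname{rank}\{\nabla q_i(x)\}_{i\in I^+}-d.$$

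The rank jump is at most $n-d$, and it is zero under CRCQ. We begin with a description of the sufficient sets.

**Lemma 3.2.** *Each set $\overline\Lambda(v)$, $v\in\overline K$, is nonempty. A finite nonempty set $\Lambda_0\subset\overline\Lambda$ is sufficient if and only if it meets all of these sets. Consequently $\mu\le\binom md$.*

**Proof.** Let $v\in\overline K$. Since $\nabla q(\bar x)v\le0$, MSCQ provides bounded vectors $z_\tau$ with $\bar x+\tau v+\tau^2z_\tau\in\Gamma$ for small $\tau>0$. Let $z$ be a cluster point of $z_\tau$ as $\tau\downarrow0$. Expanding $\lambda^Tq$ at these points gives $\langle v,H_\lambda v\rangle\le-2\langle\bar x^*,z\rangle$ for every $\lambda\in\overline\Lambda$. The linear program defining $\overline\Lambda(v)$ is therefore bounded, and so it has a solution.

Suppose that $\Lambda_0$ is sufficient. Taking the scalar product with $v$ in the two versions of (2.1), we see that the maxima of $\langle v,H_\lambda v\rangle$ over $\Lambda_0$ and over $\overline\Lambda$ agree. Thus $\Lambda_0$ meets $\overline\Lambda(v)$.

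Conversely, suppose that $\Lambda_0$ meets all these sets. Then $\Lambda_0(v)\subset\overline\Lambda(v)$, which gives one inclusion. For the other, fix $\lambda\in\overline\Lambda(v)$. The function
$$u\mapsto\max_{\lambda'\in\Lambda_0}\langle u,(H_{\lambda'}-H_\lambda)u\rangle$$
is nonnegative on $\overline K$ and vanishes at $v$. The optimality condition for a finite maximum of smooth functions over a convex set yields $\lambda'\in\Lambda_0(v)$ with $0\in(H_{\lambda'}-H_\lambda)v+N_{\overline K}(v)$. Hence $H_\lambda v+N_{\overline K}(v)\subset H_{\lambda'}v+N_{\overline K}(v)$.

Finally, each $\overline\Lambda(v)$ contains a vertex of $\overline\Lambda$. Every vertex is the unique multiplier supported in some $d$-element subset of $I^+$ with independent gradients. This gives the bound on $\mu$. □

The next lemma converts a bound on the rank jump into a bound on the number of parameters of a linear program.

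**Lemma 3.3.** *Suppose that $d\ge1$ and that the rank jump is at most $\rho$. Put $a_i:=\nabla q_i(\bar x)$ and $V:=\{a_i\mid i\in I^+\}^\perp$, and identify $V^\perp$ with $\mathbb R^d$. Then $\overline K\subset V$. There exist $h\le\rho(\rho+1)/2$, vectors $\ell_i\in\mathbb R^h$, and a mapping $\Psi:V\to\mathbb R^h$ whose components are quadratic forms, with the following properties.*

(i) *For $v\in\overline K$, the set $\overline\Lambda(v)$ consists of the maximizers of $\sum_{i\in I^+}\lambda_i\langle\ell_i,\Psi(v)\rangle$ over $\overline\Lambda$.*

(ii) *The set $T:=\{y\in\Psi(V)\mid\|y\|_\infty=1\}$ is empty or has dimension at most $\rho-1$.*

(iii) *There are numbers $\delta_i$ such that $\mu\le1+\beta$, where $\beta$ is the number of $d$-element sets that occur as active sets of the system*
$$\langle a_i,z\rangle+\langle\ell_i,y\rangle\le\delta_i,\qquad i\in I^+,\tag{3.1}$$
*at feasible points $(z,y)\in\mathbb R^d\times T$.*

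**Proof.** For $v\in\overline K$ and $\lambda\in\overline\Lambda$, the nonpositive numbers $\lambda_i\langle a_i,v\rangle$ add up to $\langle\bar x^*,v\rangle=0$. So $\overline K\subset V$.

Choose $B_0\subset I^+$ such that $\{a_j\}_{j\in B_0}$ is a basis of $V^\perp$. For $i\in I^+$, write $a_i=\sum_{j\in B_0}b_{ij}a_j$ and put
$$\tilde q_i:=q_i-\sum_{j\in B_0}b_{ij}q_j,\qquad Q_i(v):=\langle v,\nabla^2\tilde q_i(\bar x)v\rangle\quad(v\in V).$$
Let the components of $\Psi$ be a maximal linearly independent subfamily of the $Q_i$, and write $Q_i=\langle\ell_i,\Psi\rangle$. For $\lambda\in\overline\Lambda$, the numbers $\sum_i\lambda_ib_{ij}$ are the coordinates of $\bar x^*$ in the chosen basis. Hence $\langle v,H_\lambda v\rangle-\sum_i\lambda_iQ_i(v)$ does not depend on $\lambda$. This proves (i).

Let $r$ be the maximal rank of $\nabla\Psi$ on $V$, attained at $v$. Since $\nabla\tilde q_i(\bar x)=0$, we have
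$$\tau^{-1}\nabla\tilde q_i(\bar x+\tau v)\to\nabla^2\tilde q_i(\bar x)v\quad\text{as }\tau\downarrow0.$$
The projections of these limits onto $V$ span a space of dimension $r$, while the vectors $\nabla q_j(\bar x+\tau v)$, $j\in B_0$, converge to a basis of $V^\perp$. Thus $\{\nabla q_i(\bar x+\tau v)\}_{i\in I^+}$ has rank at least $d+r$ for small $\tau$, and so $r\le\rho$. The cone $\Psi(V)$ has dimension $r$, which proves (ii).

To bound $h$, assume $h\ge1$ and choose $v$ with $\operatorname{rank}\nabla\Psi(v)=r$ and $\Psi(v)\ne0$. Both conditions hold on dense open sets. As $\nabla\Psi(v)v=2\Psi(v)\neq0$, the vector $v$ lies in an $r$-dimensional subspace $V'$ complementary to $\ker\nabla\Psi(v)$. By the rank theorem, $\Psi(V')$ contains the image of a neighborhood of $v$ in $V$. A linear combination of the components of $\Psi$ that vanishes on $V'$ therefore vanishes on an open subset of $V$, and so it is trivial. It follows that $h\le r(r+1)/2$.

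It remains to prove (iii). The sets $\overline\Lambda(v)$ are faces of $\overline\Lambda$. Choose finitely many $v\in\overline K$ representing all of them other than $\overline\Lambda$ itself. By (i), these vectors can be scaled so that $y=\Psi(v)\in T$. For each such $y$ and for $\delta\geq0$, consider the dual pair
$$\max\{\langle\bar x^*,z\rangle\mid z\text{ satisfies (3.1)}\},\qquad\min_{\lambda\in\overline\Lambda}\ \sum_{i\in I^+}\lambda_i\big(\delta_i-\langle\ell_i,y\rangle\big).$$
By Lemma 3.2, the second problem is solvable for $\delta=0$. It is then bounded for all $\delta\ge0$, so both problems are solvable.

Take $\delta$ so small that, for each chosen $v$, every optimal vertex of the second problem belongs to $\overline\Lambda(v)$. By avoiding finitely many hyperplanes, we also arrange that no $d+1$ inequalities in (3.1) can hold with equality for any chosen $y$. The first problem has an optimal vertex because the $a_i$ span $\mathbb R^d$. Its active set $B$ consists of exactly $d$ indices with independent $a_i$. By complementarity, the second problem has a unique solution, namely the multiplier supported in $B$. This multiplier lies in $\overline\Lambda(v)$ and is determined by $B$. Lemma 3.2 now gives (iii). □

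We turn to the estimate of $\beta$. The idea is to pass to $d$ very regular sequences of inequalities and to show that each real parameter can disturb the regularity of only one sequence.

Fix $d$ and a Euclidean space $X$. An *array* on $U\subset\{1,\dots,d\}$ is a family $(I_l)_{l\in U}$ of finite sequences in $X$. A *predicate* with parameter space $\Omega=\mathbb R^k$ is a semialgebraic set
$$\Sigma\subset\Omega\times X^{n_1}\times\dots\times X^{n_d},\qquad n_l\ge0.$$
It is *based in* $U$ if $n_l=0$ for $l\notin U$. In that case a tuple $c$ is *admissible* if, for each $l\in U$, its $l$-th block is a subsequence of $I_l$ of length $n_l$.

Let $\Delta$ be a finite set of predicates. The array is *$\Delta$-homogeneous at $\omega\in\Omega$* if, for each $\Sigma\in\Delta$ based in $U$, the statement $(\omega,c)\in\Sigma$ has the same truth value for all admissible $c$.

**Lemma 3.4.** *For every finite set $\Delta$ of predicates with parameter space $\Omega\times\mathbb R$, there is a finite set $\Delta'$ of predicates with parameter space $\Omega$ such that the following holds. If an array on $U\ne\emptyset$ is $\Delta'$-homogeneous at $\omega$, then for every $t\in\mathbb R$ one can delete one of its sequences so that the remaining array is $\Delta$-homogeneous at $(\omega,t)$.*

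**Proof.** For $\Sigma\in\Delta$, the sets $\{t\mid(\omega,t,c)\in\Sigma\}$ have a uniformly bounded number of boundary points. For $j$ up to this bound, let $f_{\Sigma,j}(\omega,c)$ be the $j$-th smallest boundary point, or $0$ if there are fewer than $j$. These finitely many *root functions* are semialgebraic. The *shape* of such a set records the number of its boundary points, and which of these points and of the complementary open intervals belong to the set.

Let $\Delta'$ contain two kinds of predicates.

- For each $\Sigma\in\Delta$ and each shape, we include the predicate stating that this shape occurs.
- For each pair $f,f'$ of root functions, each sign in $\{-,0,+\}$, and each way of interleaving the blocks of their arguments $c,e$, we include the predicate on the merged blocks stating that $f(\omega,c)-f'(\omega,e)$ has that sign. An interleaving may contain coinciding positions.

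Fix an array that is $\Delta'$-homogeneous at $\omega$, and omit $\omega$ from the notation. Call a closed interval of positive length an *$l$-interval* if its endpoints are $f(c)$ and $f(c')$, where $f$ is a root function and $c,c'$ are admissible tuples that differ only in the $l$-th block. There are finitely many such intervals. If some contain $t$, choose a longest one $J$ among them, over all $l$. Say that it is an $l$-interval with endpoints $f(c),f(c')$, and delete $I_l$. If none contains $t$, delete an arbitrary sequence $I_l$.

Suppose that homogeneity at $(\omega,t)$ fails for some $\Sigma\in\Delta$ based in $U\setminus\{l\}$. Changing one block at a time, we find admissible tuples $e,e'$ that differ in a single block and give different truth values. The two corresponding subsets of $\mathbb R$ have the same shape. Hence, for some root function $f'$ of $\Sigma$, the numbers $t-f'(e)$ and $t-f'(e')$ have different signs. The interval $J'$ with endpoints $f'(e),f'(e')$ is then an $l'$-interval for some $l'$, and it contains $t$. In particular, $J$ exists.

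The tuple $e$ has no entries from $I_l$, so $(c,e)$ and $(c',e)$ are interleaved in the same way. By homogeneity, $f(c)-f'(e)$ and $f(c')-f'(e)$ have the same sign. Since $f(c)\ne f(c')$, it follows that $f'(e)\notin J$. Likewise $f'(e')\notin J$. Both intervals contain $t$, so $J'$ strictly contains $J$. This contradicts the choice of $J$. □

**Proposition 3.5.** *Let $d>2p\ge0$ be integers, and let $\mathcal T\subset\Omega\times\mathbb R^h$ be a semialgebraic set with fibers $T_\omega$. There are $C,\varepsilon>0$, depending only on $d$, $p$ and $\mathcal T$, with the following property. Take any $\omega$ with $\dim T_\omega\le p$ and any system of $m$ linear inequalities in $(z,y)\in\mathbb R^d\times\mathbb R^h$. Then at most $Cm^{d-\varepsilon}$ sets of $d$ indices occur as active sets at feasible points with $y\in T_\omega$.*

**Proof.** Take a cylindrical decomposition adapted to $\mathcal T$. The nonempty fibers of a given cell have a common dimension, and they project injectively onto a fixed set of that many coordinates. Invert these projections for the cells with fiber dimension at most $p$, and extend the inverses by zero. This gives finitely many semialgebraic mappings $\gamma_r:\Omega\times\mathbb R^p\to\mathbb R^h$ such that
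$$T_\omega\subset\bigcup_r\gamma_r(\omega,\mathbb R^p)\quad\text{whenever }\dim T_\omega\le p.$$
Since $d-p>\lfloor d/2\rfloor$, we can fix an integer $k$ with
$$k^{d-p}>C_d\big((d-p)k\big)^{\lfloor d/2\rfloor},\tag{3.2}$$
where $C_d$ is the constant in Lemma 2.3(i).

Identify an inequality with its coefficient vector in $X=\mathbb R^{d+h+1}$. For each $r$ and each $U$ with $|U|=d-p$, define a predicate $\Sigma_{U,r}$ with parameters $(\omega,t)\in\Omega\times\mathbb R^p$. It has one block of $2k-1$ inequalities for each $l\in U$, and it states:

> There is $z\in\mathbb R^d$ such that, at $(z,\gamma_r(\omega,t))$, the middle inequality of each block holds with equality and all other inequalities of the blocks hold strictly.

Let $\Delta_p$ be the set of these predicates. Apply Lemma 3.4 successively to obtain $\Delta_{p-1},\dots,\Delta_0$, where $\Delta_j$ has parameters $(\omega,t_1,\dots,t_j)$. By repeated use of Lemma 2.3(iii), there is $s$, independent of $\omega$, such that any $d$ sequences of length $s$ have subsequences of length $3k$ that form a $\Delta_0$-homogeneous array at $\omega$. Take $C,\varepsilon$ from Lemma 2.3(ii) for this $s$.

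Suppose that the asserted bound fails. Then the system contains disjoint sequences $I_1,\dots,I_d$ of $3k$ inequalities each, with two properties. They form a $\Delta_0$-homogeneous array at $\omega$. Moreover, every choice of one inequality from each sequence is the active set of a feasible point with $y\in T_\omega$.

Choose position $2k$ in every sequence, take a corresponding point $(z,y)$, and write $y=\gamma_r(\omega,t)$. Apply Lemma 3.4 to $t_1,\dots,t_p$ in turn. This leaves an array on a set $U$ of size $d-p$ that is $\Delta_p$-homogeneous at $(\omega,t)$. The predicate $\Sigma_{U,r}$ holds for the blocks of consecutive inequalities centered at position $2k$. It therefore holds for all admissible blocks.

For each $l\in U$, choose any position $i_l\in\{k+1,\dots,2k\}$. The block of $2k-1$ consecutive positions centered at $i_l$ contains all of $k+1,\dots,2k$. Keep $y$ fixed, and consider the polyhedron in $\mathbb R^d$ defined by the inequalities in positions $k+1,\dots,2k$ of the sequences $I_l$, $l\in U$. We have shown that each of the $k^{d-p}$ choices $(i_l)_{l\in U}$ is the active set of one of its points. This polyhedron has only $(d-p)k$ inequalities, which contradicts Lemma 2.3(i) and (3.2). □

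For the lower bounds we use systems in variables $x=(z,v)$, $z\in\mathbb R^d$, whose inequalities fall into $d$ nonempty groups. An inequality $i$ of group $l$ has the form
$$q_i(z,v):=z_l-\sum_{j<l}\alpha_{ij}z_j-P_i(v)\le0,\qquad\alpha_{ij}\ge0,\tag{3.3}$$
where $P_i$ is a quadratic form. We call such a system *triangular*.

Define $z(v)$ recursively by giving $z_l$ the largest value allowed by group $l$. A *selection* consists of one inequality from each group. It is *realized* if it is the active set at $(z(v),v)$ for some $v$.

**Lemma 3.6.** *Consider a triangular system at $\bar x=0$ with $\bar x^*=(z^*,0)$, where $z^*\ge0$. Put $P_\lambda:=\sum_i\lambda_iP_i$.*

(i) *MFCQ holds, and each selection contains the support of exactly one multiplier.*

(ii) *For $\lambda\in\overline\Lambda$ one has $P_\lambda(v)\ge\langle z^*,z(v)\rangle$. Equality holds if and only if $\lambda$ is supported in the active set at $(z(v),v)$.*

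(iii) *If $z^*=(1,\dots,1)$, then the rank is $d$, and $\mu$ is at least the number of realized selections.*

(iv) *A substitution $z\mapsto z+R\|v\|^2e$, with suitable $R>0$ and $e\in\mathbb R^d$, turns the system into a convex quadratic one with a Slater point. It does not change $\overline\Lambda$, $\overline K$ or the sets $\overline\Lambda(\cdot)$.*

**Proof.** Choose $e$ recursively so that $e_l>\sum_{j<l}\alpha_{ij}e_j$ for all $i$ in group $l$. The direction $(-e,0)$ verifies MFCQ. For a selection $(i_1,\dots,i_d)$, the multiplier equations read
$$\lambda_{i_l}=z_l^*+\sum_{j>l}\alpha_{i_jl}\lambda_{i_j}.\tag{3.4}$$
They have a unique solution, and it is nonnegative. This proves (i).

Assertion (ii) follows by inserting $z=z(v)$ into the identity
$$\lambda^Tq(z,v)=\langle z^*,z\rangle-P_\lambda(v).\tag{3.5}$$

For (iii), equation (3.4) shows that the multiplier of a selection is positive on the whole selection. So the rank is $d$, and different selections have different multipliers. Each $(0,v)$ lies in $\overline K$, and $\overline\Lambda((0,v))$ consists of the minimizers of $P_\lambda(v)$. If $v$ realizes a selection, then by (ii) its multiplier is the only minimizer. By Lemma 3.2, that multiplier belongs to every sufficient set.

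The substitution in (iv) adds a positive multiple of $R\|v\|^2$ to each $q_i$, so all $q_i$ become convex for large $R$. The point $(-e,0)$ is strictly feasible. The gradients at $0$ are unchanged, and by (3.5) the matrix added to $H_\lambda$ does not depend on $\lambda\in\overline\Lambda$. □

We now construct the building block. Fix an integer $M\ge3$, put $c_i:=i/M$ for $0\le i\le M$, and let $v=(t,\sigma)\in\mathbb R^2$. Set
$$A_i(\xi,\eta):=M^2\big[(1-c_i)\xi+c_i\eta-c_i(1-c_i)\sigma^2\big],\qquad\xi_0:=t^2,\quad\eta_0:=(\sigma-t)^2.$$
The *chain of length $2j+1$* has the variables $z=(\xi_1,\eta_1,\dots,\xi_j,\eta_j,\xi_{j+1})$ and the inequalities
$$\begin{aligned}\xi_{r+1}&\le A_i(\xi_r,\eta_r)&&(0\le r\le j,\ i\text{ even}),\\ \eta_{r+1}&\le A_i(\xi_r,\eta_r)&&(0\le r<j,\ i\text{ odd}).\end{aligned}\tag{3.6}$$
The *chain of length $2j+2$* has one more variable $\theta$, with the inequalities
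$$\theta\le(1-c_i)\xi_{j+1}+\tfrac12c_i^2\sigma^2\qquad(0\le i\le M).\tag{3.7}$$
Chains are triangular, and a chain of length $L$ has at most $L(M+1)$ inequalities.

**Lemma 3.7.** *A chain of length $L\ge1$ has at least $\frac12M^{\lfloor L/2\rfloor+1}$ selections that are realized with $\sigma=1$ and $0<t<1$. Moreover, $0\le\xi_{j+1}(t,1)\le1$ for $0\le t\le1$.*

**Proof.** Let $\sigma=1$. A direct calculation gives
$$A_i\big(s^2,(1-s)^2\big)=(Ms-i)^2.$$
Put $\tau(s):=\operatorname{dist}(Ms,2\mathbb Z)$, $t_0:=t$ and $t_{r+1}:=\tau(t_r)$. For $s\in[0,1]$, the distances from $Ms$ to the even and to the odd integers in $[0,M]$ are $\tau(s)$ and $1-\tau(s)$. By induction, the components of $z(t,1)$ are therefore
$$\xi_r=t_r^2,\qquad\eta_r=(1-t_r)^2.$$
This proves the last assertion.

The active inequalities are as follows.

- If $r<j$ and $t_r\in(c_i,c_{i+1})$, then exactly the indices $i$ and $i+1$ are active at level $r$ of (3.6), one in each group. There are $M$ such intervals, and $\tau$ maps each of them onto $(0,1)$.
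- If $i$ is even and $0<|Mt_j-i|<1$, then $i$ is the only active index at level $j$. There are at least $M/2$ even indices. For each of them, $t_{j+1}$ takes every value in $(0,1)$ as $t_j$ ranges over such points of $(0,1)$.
- The right-hand side of (3.7) equals $\xi_{j+1}-\frac12\xi_{j+1}^2+\frac12(c_i-\xi_{j+1})^2$. Hence each of its $M+1$ indices is the only active one for a suitable $t_{j+1}\in(0,1)$.

Choosing $t_{j+1},t_j,\dots,t_0$ in this order, we can combine these alternatives freely. This gives at least $\frac12M^{j+1}$ realized selections for $L=2j+1$, and at least $\frac12M^{j+2}$ for $L=2j+2$. □

We can now prove the main result.

**Theorem 3.8.** *Fix integers $d\ge1$, $\rho\ge0$ and $n\ge d+\rho$. Let $N(m)$ be the largest value of $\mu$ among systems of at most $m$ inequalities in $\mathbb R^n$ that satisfy MSCQ and have rank $d$ and rank jump at most $\rho$. The following assertions hold for all large $m$, with positive constants $c,C,\varepsilon$ depending only on $n,d,\rho$.*

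(i) *If $\rho=0$, then $N(m)=1$, and every single multiplier forms a sufficient set. If $\rho=1$, then $N(m)\le2$.*

(ii) *If $\rho\ge2$, then $c\,m^{e_-}\le N(m)\le C\,m^{e_+}$, where*
$$e_-:=\min\Big\{d,\ \Big\lfloor\frac d2\Big\rfloor+\rho-1\Big\},\qquad e_+:=\min\Big\{d,\ \Big\lfloor\frac{d-1+\rho(\rho+1)/2}{2}\Big\rfloor\Big\}.$$
*The lower bound is attained by convex quadratic systems with a Slater point. For $\rho=2$ both exponents equal $\lfloor d/2\rfloor+1$. They also agree for $\rho=3$ and even $d$.*

(iii) *If $d\le2(\rho-1)$, then $c\,m^d\le N(m)\le\binom md$. If $d>2(\rho-1)$, then $N(m)\le C\,m^{d-\varepsilon}$.*

**Proof.** We use the notation of Lemma 3.3.

(i) If $\rho=0$, then $h=0$, so $\overline\Lambda(v)=\overline\Lambda$ for all $v\in\overline K$. If $\rho=1$, then $h\le1$. In that case $\overline\Lambda(v)$ depends only on the sign of $\Psi(v)$, and it equals $\overline\Lambda$ when $\Psi(v)=0$. Both assertions follow from Lemma 3.2.

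(ii) The set $T$ lies in the union of the $2h$ hyperplanes $y_j=\pm1$. On each of them, (3.1) defines a polyhedron in a space of dimension $d+h-1$. Lemma 2.3(i) gives $\beta=O(m^{\lfloor(d+h-1)/2\rfloor})$. Together with Lemmas 3.2 and 3.3, this proves the upper bound.

For the lower bound, put $p:=\rho-1$ and $M:=\lfloor m/d\rfloor-1$. We combine at most $p$ chains of total length $d$. Each has its own $z$-variables and its own parameter $t$, while $\sigma$ is common to all.

- If $d\le2p$, take $\lfloor d/2\rfloor$ chains of length $2$, and one chain of length $1$ if $d$ is odd. The exponents in Lemma 3.7 add up to $d$.
- If $d>2p$, take $p-1$ chains of length $2$ and one of length $d-2(p-1)$. The exponents add up to $p+\lfloor d/2\rfloor$.

The combined system is triangular and has at most $m$ inequalities. The parameters $t$ vary independently, so at least $2^{-p}M^{e_-}$ selections are realized. Apply Lemma 3.6(iii) and (iv). The resulting system involves at most $d+\rho$ variables, so its rank jump is at most $\rho$. Adding variables that occur in no constraint places it in $\mathbb R^n$.

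(iii) If $d\le2(\rho-1)$, then $\rho\ge2$ and $e_-=d$, so (ii) and Lemma 3.2 apply. Suppose that $d>2(\rho-1)$. By (i), we may assume $\rho\ge2$. Identify $V$ with $\mathbb R^{n-d}$. For each of the finitely many possible values of $h$, the sets $T$ in Lemma 3.3 belong to one semialgebraic family, parametrized by the coefficients of $\Psi$. They have dimension at most $\rho-1$. Proposition 3.5 with $p=\rho-1$ gives $\beta\le Cm^{d-\varepsilon}$, and Lemma 3.3(iii) completes the proof. □

**Remark 3.9.** Lemma 3.4 is a finite semialgebraic version of a principle from model theory, the additivity of dp-rank due to Kaplan, Onshuus and Usvyatsov [16]. The repeated folding in (3.6) follows ideas used for deformed products [1], for polyhedral approximation of the disk [5], and for sawtooth approximation of the square function [23]. The gain over affine parameters comes from the end of a chain, where each of the two variables $\xi_{j+1}$ and $\theta$ multiplies the count by a factor of order $M$.

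The smallest instance of this gain is easy to display.

**Example 3.10.** In $\mathbb R^4$, with $x=(\xi,\theta,t,\sigma)$, consider the chain of length $2$:
$$\xi\le(Mt-i\sigma)^2\quad(0\le i\le M,\ i\text{ even}),\qquad\theta\le(1-c_j)\xi+\tfrac12c_j^2\sigma^2\quad(0\le j\le M).$$
Let $\bar x=0$ and $\bar x^*=(1,1,0,0)$. The critical cone is the $(t,\sigma)$-plane, so the critical directions form a one-parameter family. The vertices of $\overline\Lambda$ correspond to the pairs $(i,j)$. By the proof of Lemma 3.7, all of these pairs are realized. Hence no vertex can be omitted, and $\mu=(\lfloor M/2\rfloor+1)(M+1)$.

Maximizing over the rank gives a bound in terms of the dimension alone.

**Corollary 3.11.** *For fixed $n\ge3$, there is $c>0$ such that, for all large $m$, some system of at most $m$ convex quadratic inequalities in $\mathbb R^n$ with a Slater point has*
$$\mu\ge c\,m^{\lfloor2(n-1)/3\rfloor}.$$
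*For $3\le n\le7$, every system in $\mathbb R^n$ satisfying MSCQ has $\mu=O(m^{\lfloor2(n-1)/3\rfloor})$.*

**Proof.** Put $d_0:=\lfloor2(n-1)/3\rfloor$. Since $d_0\le2(n-d_0-1)$, the lower bound is Theorem 3.8(ii) with $d=d_0$ and $\rho=n-d_0$.

For the upper bound, Lemma 3.2 covers the ranks $d\le d_0$, and Theorem 3.8(i) covers $d\ge n-1$. For $n\le7$, the remaining pairs $(n,d)$ are $(5,3)$, $(6,4)$ and $(7,5)$. In each of them the rank jump is at most $2$, and $\lfloor d/2\rfloor+1\le d_0$. □

## 4 Application to Isolated Calmness

The test (2.2) asks only whether a certain inclusion has a nonzero solution, so one might expect it to need fewer multipliers than (2.1). This is not the case if the multipliers have to serve all objectives. In particular, Theorem 3.8 and Corollary 3.11 apply to the test as well.

**Theorem 4.1.** *Under MSCQ, the following are equivalent for a finite nonempty set $\Lambda_0\subset\overline\Lambda$.*

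(i) *$\Lambda_0$ is sufficient.*

(ii) *For every quadratic function $g$ with $\nabla g(\bar x)=-\bar x^*$, the mapping $S_g$ is isolatedly calm at $0$ for $\bar x$ exactly when (2.2) holds with $\Lambda_0(v)$ in place of $\overline\Lambda(v)$.*

**Proof.** If $\Lambda_0$ is sufficient, the two versions of (2.2) are equivalent, and (ii) follows from Theorem 2.2.

If $\Lambda_0$ is not sufficient, Lemma 3.2 gives $v\in\overline K$ with $\Lambda_0\cap\overline\Lambda(v)=\emptyset$. Then $v\ne0$, and we may assume $\|v\|=1$. Choose $\lambda^0\in\Lambda_0(v)$ and $\lambda^1\in\overline\Lambda(v)$, so that $\langle v,(H_{\lambda^1}-H_{\lambda^0})v\rangle>0$. Let $g$ be a quadratic function with
$$\nabla g(\bar x)=-\bar x^*,\qquad\nabla^2g=-H_{\lambda^0}+R(I-vv^T).$$
For large $R$, the matrix $\nabla^2g+H_{\lambda^1}$ is positive definite. Thus (2.3) holds, and $S_g$ is isolatedly calm. However, $(\nabla^2g+H_{\lambda^0})v=0$, so the test based on $\Lambda_0$ fails. □

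We finally fix the objective and allow the multipliers to be chosen for it. Even the second-order necessary condition can then require many of them.

**Theorem 4.2.** *Let $\nu\ge1$ and $M\ge3$ be integers, and put $n:=2\nu+1$. There is a program $\min\{g(x)\mid x\in\Gamma\}$ in $\mathbb R^n$, with a quadratic objective and at most $\nu(M+1)+2$ convex quadratic constraints having a Slater point, for which the following holds at $\bar x=0$, $\bar x^*=-\nabla g(0)$.*

(i) *The rank is $n-2$, and hence the rank jump is at most $2$.*

(ii) *Condition (2.3) holds. Thus $\bar x$ is a strict local minimizer, and $S_g$ is isolatedly calm at $0$ for $\bar x$.*

(iii) *Every finite set $\Lambda_0\subset\overline\Lambda$ satisfying*
$$\max_{\lambda\in\Lambda_0}\langle u,(\nabla^2g+H_\lambda)u\rangle\ge0\quad\text{for all }u\in\overline K\tag{4.1}$$
*has at least $M^\nu/3$ elements.*

**Proof.** Take the chain of length $2\nu-1$, add the inequalities $0\le t\le\sigma$, and put $g:=2\sigma^2-\xi_\nu$. MFCQ holds along the direction $(-e,1,2)$, with $e$ as in the proof of Lemma 3.6. The multipliers of the two added inequalities vanish, because $\bar x^*$ has no $(t,\sigma)$-component. So Lemma 3.6(i) and (ii) apply to $\overline\Lambda$.

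Select the index $2$ in each $\xi$-group and the index $1$ in each $\eta$-group. Since $0<c_2<1$, equation (3.4) shows that the corresponding multiplier is positive on the whole selection. This proves (i).

By induction, the linearized chain inequalities force $z\le0$. If also $\xi_\nu=0$, the inequalities with index $2$ force $z=0$, one level at a time. Hence
$$\overline K=\{(0,t,\sigma)\mid0\le t\le\sigma\}.$$
For $u=(0,t,\sigma)$ and $\lambda\in\overline\Lambda$, identity (3.5) gives
$$\tfrac12\langle u,(\nabla^2g+H_\lambda)u\rangle=2\sigma^2-P_\lambda(t,\sigma).$$
By Lemmas 3.6 and 3.7 and homogeneity,
$$0\le\min_{\lambda\in\overline\Lambda}P_\lambda(t,\sigma)=\xi_\nu(t,\sigma)\le\sigma^2\qquad(0\le t\le\sigma).$$
So (2.3) holds. Strict local minimality follows from [7, Theorem 3.63], and isolated calmness follows from Theorem 2.2.

For (iii), evaluate the chain at $(t,\sigma)=(1,0)$. Then each variable $\xi_r$ or $\eta_r$ equals $M^{2r}$, and all chain inequalities are active. Lemma 3.6(ii) gives $P_\lambda(1,0)=M^{2\nu}$ for every $\lambda\in\overline\Lambda$. Thus $P_\lambda(\cdot,1)$ is a quadratic polynomial with leading coefficient $M^{2\nu}$ that is nonnegative on $[0,1]$.

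The set $\{t\in[0,1]\mid P_\lambda(t,1)\le2\}$ is empty or an interval, say of length $L$. The average of the values at its endpoints exceeds the value at its midpoint by $M^{2\nu}L^2/4$. This difference is at most $2$, so $L<3M^{-\nu}$. Condition (4.1) requires the intervals with $\lambda\in\Lambda_0$ to cover $[0,1]$, which proves (iii).

Finally, make the substitution of Lemma 3.6(iv) in both the constraints and the objective. The functions $g+\lambda^Tq$, $\lambda\in\overline\Lambda$, do not depend on $z$ and are therefore unchanged. So are the gradients at $0$. The constraints become convex, and a short step along $(-e,1,2)$ gives a Slater point. □

**Remark 4.3.** With $M=4$, Theorem 4.2 gives programs with fewer than $3n$ constraints that require at least $2^{n-1}/3$ multipliers. For fixed $\nu$, the order $m^\nu$ is optimal among programs satisfying MSCQ, (i) and (ii). Indeed, every sufficient set then satisfies (4.1), and Theorem 3.8(ii) provides one with $O(m^\nu)$ elements.

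## 5 Concluding Remarks

The one-multiplier formula of [8, Corollary 4.4] extends, with two multipliers and their convex combinations, to a rank jump of one. For a jump of two, no bound independent of $m$ is possible. Listing all extreme multipliers is optimal in the worst case, up to a constant factor, precisely when $d\le2(\rho-1)$. These statements concern sets of multipliers that serve all directions at once. For one given direction, an element of $DN_\Gamma(\bar x|\bar x^*)(v)$ is still found by solving one linear program.

We have not determined the exact exponent when $\rho\ge3$ and $d>2(\rho-1)$, except for $\rho=3$ and even $d$. The saving $\varepsilon$ obtained from Ramsey's theorem is very small, and we expect the true exponent to be $\lfloor d/2\rfloor+\rho-1$. The first open case is $n=8$, $d=5$, $\rho=3$, where our bounds have the orders $m^4$ and $m^{5-\varepsilon}$.
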